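\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Invariance of Stability of Bivariate Polynomials with Nonnegative Coefficients under Hadamard Products and Large Hadamard Powers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
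The Hadamard product of two real stable polynomials in two variables with nonnegative coefficients is shown to be real stable or zero. The theorems of Mal\'o and of Garloff and Wagner correspond to degree zero and degree one in the second variable. It is then proved that there is an absolute constant $p_0$ such that every Hadamard power with real exponent $p\ge p_0$ preserves the same class, whatever the degree. In particular, the exponent set of a Hurwitz-stable polynomial of any degree has a threshold up to the factor $p_0$. The proof gives no numerical value for $p_0$. Both theorems fail in three variables, where no exponent $p>1$ preserves stability.
\end{abstract}

\section{Introduction and Preliminaries}

A real polynomial in one variable is \emph{Hurwitz stable} when each of its zeros has negative real part. A real polynomial in $d$ variables is \emph{real stable} when it has no zero with all coordinates in the open upper half-plane $\HH$. Let $S_d$ consist of the zero polynomial and the real stable polynomials in $d$ variables with nonnegative coefficients. The two notions are linked by the Hermite--Biehler theorem \cite{Gant,Wagner}: if $f(x)=g(x^2)+xh(x^2)$ has positive coefficients, then
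\begin{equation}\label{eq:HB}
f\text{ has no zero with positive real part}\iff g(x)+yh(x)\in S_2 .
\end{equation}

For $f=\sum a_\alpha x^\alpha$ and $g=\sum b_\alpha x^\alpha$ with nonnegative coefficients, the \emph{Hadamard product} and the \emph{Hadamard powers} are
\[
f\circ g=\sum_\alpha a_\alpha b_\alpha x^\alpha,\qquad f^{[p]}=\sum_\alpha a_\alpha^{\,p}x^\alpha\quad(p>0).
\]

Mal\'o \cite{Malo} showed that $S_1$ is closed under the Hadamard product, and Garloff and Wagner \cite{GW} obtained the same for Hurwitz-stable polynomials. Fractional exponents are more delicate. Exponents $p>1$ can destroy real-rootedness \cite{WZ} and Hurwitz stability \cite{BB}. Wang and Zhang \cite{WZ} proved that real-rootedness survives above a bound depending on the degree. Bia{\l}as, Bia{\l}as-Cie\.z and Kudra \cite{BBK} proved that all $p>1$ preserve Hurwitz stability up to degree five, and that the set
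\[
\mathcal P(f)=\{p>0: f^{[p]}\text{ is Hurwitz stable}\}
\]
can be disconnected in degree six. Alseidi, Alsaidi and Garloff \cite{AAG} showed that $\mathcal P(f)$ is a half-line $(p_*(f),\infty)$ for Hurwitz-stable $f$ of degree five. Recently Kabluchko and Marynych \cite{KM} proved that the $p$-th Hadamard power of $(1+x)^n$ is real-rooted for all $n$ exactly when $p=1$ or $p\ge2$.

In several variables, Borcea and Br\"and\'en \cite{BB2} obtained composition theorems of Schur--Mal\'o--Szeg\H{o} type; their coefficientwise version carries binomial weights and concerns the unit disc. For two variables and the half-plane, Speyer \cite{Speyer} showed that the vectors of logarithms of the coefficients form a set at bounded distance from a convex cone, the hive cone. His bound depends on the degree.

By \eqref{eq:HB}, the results above in one variable concern members of $S_2$ that are at most linear in $y$. We treat all of $S_2$. Our first theorem is that $S_2$ is closed under Hadamard products. Our second is that $S_2$ is closed under all real Hadamard powers above an absolute constant. Thus the set studied by Speyer is exactly closed under addition, and under multiplication by all scalars above a bound that does not depend on the degree.

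Let $V_n$ be the set of homogeneous $F\in S_3$ of degree $n\ge1$ in which every monomial of degree $n$ has a positive coefficient. We use the following standard facts.
\begin{enumerate}
\item[(P1)] The classes $S_d$ are preserved by products, limits of bounded degree, positive scaling of the variables, differentiation, and substitution of a nonnegative number for a variable \cite{Wagner}. Hence they are preserved by taking the coefficient of a power of one variable.
\item[(P2)] If $f\in S_d$ has degree at most $n$, then $z^nf(x_1/z,\dots,x_d/z)\in S_{d+1}$ \cite[Theorem~4.5]{BBL}. Hence each homogeneous component of $f$ lies in $S_d$.
\item[(P3)] A ternary form $F$ of degree $n$ with positive coefficients lies in $V_n$ if and only if $t\mapsto F(v+t\mathbf 1)$ is real-rooted for all $v\in\RR^3$, where $\mathbf 1=(1,1,1)$ \cite{Garding}. Those $F\in V_n$ for which the zeros are simple whenever $v\notin\RR\mathbf 1$ are interior points of $V_n$ and are dense in $V_n$ \cite{Nuij}.
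\end{enumerate}
Every nonzero $f\in S_2$ of degree at most $n$ is a limit of polynomials $F(x,y,1)$ with $F\in V_n$: homogenize, and add a small multiple of $x+y+z$ to each variable. Since Hadamard products and powers are continuous, it suffices to prove both theorems for $V_n$.

Section~\ref{sec:main} proves the product theorem and reduces the theorem on powers to a statement about singular points. Section~\ref{sec:array} proves that statement, and Section~\ref{sec:concl} records what remains open.

\section{Main Results}\label{sec:main}

\subsection{Reduction to Three Univariate Conditions}

The first lemma is an analytic counterpart of the description of stable ternary forms by nested ovals, for which see \cite{Speyer}.

\begin{lemma}\label{lem:three}
A ternary form $F$ of degree $n$ with positive coefficients lies in $V_n$ if and only if it is real-rooted in each variable whenever the other two variables are given positive values.
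\end{lemma}

\begin{proof}
Necessity follows from (P1). For the converse, let $y\in D=\HH\cup(0,\infty)$, and let $x_1(y),\dots,x_n(y)$ be the zeros of $F(x,y,1)$. They are negative if $y>0$. If $y\in\HH$, none of them lies in $[0,\infty)$, because $F(x,\cdot,1)$ is real-rooted for $x>0$ and, by continuity, for $x=0$. Nor is any of them of the form $ty$ with $t>0$, because $F(ty,y,1)=y^nF(t,1,1/y)\ne0$.

Take arguments in $(0,2\pi)$ and put $m(y)=\min_j\arg x_j(y)$. This function is continuous on $D$, equals $\pi$ on $(0,\infty)$, and differs from $\arg y$ on $\HH$. Hence $m(y)>\arg y$ on $\HH$, and so $\liminf m\ge\pi$ at every nonzero real point.

Outside a finite set, $m$ is locally a minimum of harmonic functions. Being continuous, it is superharmonic in $\HH$. It is also bounded, so the minimum principle applies with the exceptional boundary points $0$ and $\infty$, and gives $m\ge\pi$. Thus $F(x,y,1)\ne0$ on $\HH^2$, and $F\in V_n$ by (P2).
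\end{proof}

\begin{theorem}\label{thm:product}
If $f,g\in S_2$, then $f\circ g\in S_2$.
\end{theorem}

\begin{proof}
Let $F,G\in V_n$, with $F(x,y,1)=\sum a_{kl}x^ky^l$ and $G(x,y,1)=\sum b_{kl}x^ky^l$. A real stable polynomial has no zero with all coordinates in the lower half-plane either. Therefore
\[
F(x,y,1)\,(ty)^nG(1/t,1/y,1)\in S_3 .
\]
By (P1), its coefficient of $y^n$,
\[
\sum_{k,k'}x^kt^{n-k'}\sum_l a_{kl}b_{k'l},
\]
lies in $S_2$. By (P2), so does the homogeneous component of degree $n$, which consists of the terms with $k=k'$. Setting $t=1$ shows that $(F\circ G)(x,1,1)$ is real-rooted.

We may scale the variables of $F$, and we may permute the variables of $F$ and $G$ simultaneously. Hence $F\circ G$ satisfies the condition of Lemma~\ref{lem:three}.
\end{proof}

\subsection{The Degree-Independent Threshold}

To pass from integer to real exponents we exclude collisions of zeros as the exponent varies. Such a continuity argument is also used in \cite{KM}, where collisions are excluded by a different method. The next statement is proved in Section~\ref{sec:array}.

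\begin{proposition}\label{prop:smooth}
There is an absolute constant $p_0$ with the following property. If $n\ge1$, $F$ is an interior point of $V_n$, and $p\ge p_0$, then the gradient of $F^{[p]}$ has no zero in $\RR^3\setminus\{0\}$.
\end{proposition}

\begin{theorem}\label{thm:power}
If $f\in S_2$ and $p\ge p_0$ is real, then $f^{[p]}\in S_2$.
\end{theorem}

\begin{proof}
By (P3) it suffices to treat an interior point $F$ of $V_n$. The set $I=\{p\ge p_0:F^{[p]}\in V_n\}$ is closed, and it contains all large integers by Theorem~\ref{thm:product}.

Let $p\in I$ and $v\notin\RR\mathbf 1$, and suppose that $t\mapsto F^{[p]}(v+t\mathbf 1)$ has a zero $t_0$ of order $m\ge2$. The gradient at $v+t_0\mathbf 1$ is nonzero. If $v$ is moved by $\eta$ times this gradient, the zeros near $t_0$ satisfy $(t-t_0)^m=\lambda\eta(1+o(1))$ with a real $\lambda\ne0$. For one sign of $\eta$, some of them are nonreal, which contradicts (P3). So all these zeros are simple, and $F^{[p]}$ is an interior point of $V_n$. Thus $I$ is also open in $[p_0,\infty)$, and $I=[p_0,\infty)$.
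\end{proof}

\begin{corollary}\label{cor:hurwitz}
Let $f$ be a Hurwitz-stable polynomial of any degree with positive coefficients, and let $p_*(f)=\inf\mathcal P(f)$. Then
\[
\bigl(p_0\,p_*(f),\infty\bigr)\subseteq\mathcal P(f)\subseteq\bigl(p_*(f),\infty\bigr).
\]
\end{corollary}

\begin{proof}
Fix the degree, and let $p\ge p_0$. The map $f\mapsto f^{[p]}$ is a homeomorphism of the set of polynomials with positive coefficients. By \eqref{eq:HB} and Theorem~\ref{thm:power}, it sends the open set of Hurwitz-stable polynomials into the set of polynomials without zeros of positive real part. The image lies in the interior of the latter set, and so consists of Hurwitz-stable polynomials.

Applying this to $f^{[q]}$ for $q\in\mathcal P(f)$ gives the first inclusion. The second holds because $\mathcal P(f)$ is open.
\end{proof}

The same openness argument recovers the Garloff--Wagner theorem from Theorem~\ref{thm:product}.

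\begin{remark}
By the Helton--Vinnikov theorem \cite{HV}, $V_n$ is the set of forms $\det(xA+yB+zC)$ with real symmetric positive definite $n\times n$ matrices $A,B,C$; see also \cite{Speyer}. Hence Hadamard products of such determinants, and their Hadamard powers with $p\ge p_0$, are again such determinants, with matrices of the same size.
\end{remark}

Two examples relate the theorems to degree five and to three variables.

\begin{example}
For $f=x^5+a_1x^4+\dots+a_5$, the polynomial in \eqref{eq:HB} is
\[
(a_5+a_3x+a_1x^2)+y(a_4+a_2x+x^2).
\]
Its coefficients occupy a strip of the triangular lattice containing three unit rhombi. The three parameters $a_3/(a_1a_2)$, $a_2a_5/(a_3a_4)$ and $a_1a_4/(a_2a_3)$ of \cite{AAG} are the ratios of the two sides of the corresponding inequalities \eqref{eq:rhombus} below.
\end{example}

\begin{example}
The quadratic form $2(xy+zt)+(x+y)(z+t)$ has nonnegative coefficients and exactly one positive eigenvalue, so it is real stable. Thus $f=2xy+2z+(x+y)(z+1)\in S_3$. However,
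\[
f^{[p]}(x,x,1)=2^p(x^2+1)+4x
\]
has nonreal zeros for every $p>1$. So neither theorem holds for $S_3$.
\end{example}

\section{Analytic Structure of the Coefficient Array}\label{sec:array}

In this section $c$ and $C$ denote positive absolute constants that may change from line to line. ``Small'' means below a suitable absolute constant. The symbol $\EE$ denotes any factor of the form $1+O(\delta(1+|s|))$, with an absolute implied constant.

\subsection{Rows and Rhombi}

A \emph{PF sequence} is the coefficient sequence $(f_k)_{k\in\ZZ}$ of a positive multiple of $x^m\prod_j(1+\lambda_jx)$, where $m\in\ZZ$, the product is finite, and all $\lambda_j>0$. We identify it with this Laurent polynomial. It is strictly log-concave, and its \emph{curvature} at a point $k$ of its support is
\[
\delta_k(f)=\log\frac{f_k^2}{f_{k-1}f_{k+1}}\in(0,\infty].
\]

Let $F=\sum a_{kl}x^ky^lz^{n-k-l}$ be an interior point of $V_n$, and put $a_{kl}=0$ outside the triangle of exponents. We regard $\ZZ^2$ as the equilateral lattice with unit vectors $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. A \emph{row} is a nonzero restriction of the array to a line parallel to a unit vector. By (P1), every row is a PF sequence. ``Row $l$'' means $(a_{kl})_k$, and ``column $k$'' means $(a_{kl})_l$.

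Let $f$ be row $l$ and $\tilde f$ row $l+1$. For $x\in\HH$, the polynomial $\partial_y^lF(x,y,1)$ has no zero $y\in\HH$. Its logarithmic derivative at $y=0$ shows that $\Im(\tilde f(x)/f(x))\le0$. Also $\tilde f/f>0$ on $(0,\infty)$. So $\tilde f/f$ is a finite sum of fractions $1/(\kappa+\lambda x)$ with $\kappa,\lambda\ge0$. For row $l-1$ the sign of the imaginary part is reversed, and the fractions are $x/(\kappa+\lambda x)$. Thus a row $\tilde f$ adjacent to $f$ satisfies
\begin{equation}\label{eq:adjacent}
\tilde f=\sum g\quad\text{or}\quad\tilde f=x\sum g,\qquad\text{where each $g$ is PF and } f=(\kappa_g+\lambda_gx)g .
\end{equation}
Log-concavity of $g$ gives, wherever the quotients are defined,
\begin{equation}\label{eq:ratios}
\frac{f_{k-1}}{f_k}\le\frac{g_{k-1}}{g_k}\le\frac{f_k}{f_{k+1}} .
\end{equation}
These two relations, with the variables permuted, yield the familiar rhombus inequalities: for unit vectors $e,e'$ at an angle of $60^\circ$,
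\begin{equation}\label{eq:rhombus}
a_{v}\,a_{v+e+e'}\le a_{v+e}\,a_{v+e'} .
\end{equation}
They are strict within the support, because $F$ is an interior point. They say that the piecewise linear extension of $\log a$ to the triangle is concave.

We shall translate the array, multiply it by constants, and apply symmetries of the lattice. The symmetries come from permuting the variables and from $F\mapsto(xyz)^nF(1/x,1/y,1/z)$, so they preserve all the properties just listed.

\begin{lemma}\label{lem:row}
Let $f$ be a PF sequence with $f_0=1$, and let $\delta=\delta_0(f)$.
\begin{enumerate}
\item[(i)] If $\delta$ is small, there is a holomorphic function $h$ on $|s|\le c/\delta$, real on the real axis, such that $h(k)=\log f_k$ at the integers and $h''(s)=-\delta\EE$.
\item[(ii)] If $\max f_k=1$, then $\log f_k\le-c|k|\min(|k|\delta,1)$ for $|k|\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
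(i) Multiplying $f$ by a geometric sequence changes $h$ by an affine function. So we may assume instead that $f_{-1}=f_1$ and $\sum f_k=1$. Then $f$ is the law of a shifted sum $X$ of independent Bernoulli variables, and its mode is $0$. Let $\sigma^2$ be its variance. Darroch's theorem \cite{Darroch}, that mean and mode differ by at most one, gives $|\mathbb EX|\le1$. Chebyshev's inequality gives $f_0\ge c/(1+\sigma)$.

Take an independent copy $X'$, and let $2d$ be the number of Bernoulli summands in which the copies differ, so that $\mathbb Ed=\sigma^2$. Given $d$ and $X+X'=0$, the variable $X+d$ is binomial with parameters $2d$ and $1/2$. Hence, by the Cauchy--Schwarz inequality,
\[
f_0^2-f_{-1}f_1=\mathbb E\Bigl[\frac1{d+1};\,X=X'=0\Bigr]\ge\frac{f_0^4}{1+\sigma^2}.
\]
Thus $\delta\ge c(1+\sigma)^{-4}$, and $\sigma$ is large when $\delta$ is small.

Let $\Lambda(w)=\log\mathbb Ee^{wX}$. Treating each Bernoulli factor separately gives
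\[
|\Lambda'''(w)|\le C\sigma^2\quad(|w|\le1),\qquad|\mathbb Ee^{i\theta X}|\le e^{-\sigma^2(1-\cos\theta)}\quad(\theta\in\RR).
\]
Fix a small $\rho>0$, and let $\sigma$ be large. For $|s|\le\rho^3\sigma^2$, the equation $\Lambda'(w)=s$ has a holomorphic solution $w_s=O((1+|s|)/\sigma^2)$. The function $\varphi(s)=\Lambda(w_s)-sw_s$ is $O(\rho^6\sigma^2)$. The entire function
\[
A(s)=\frac1{2\pi i}\int_{-i\pi}^{i\pi}\mathbb Ee^{w(X-s)}\,dw
\]
is real on $\RR$ and satisfies $A(k)=f_k$. Integrate along the polygon with vertices $-i\pi$, $-i\rho$, $w_s-i\rho$, $w_s+i\rho$, $i\rho$, $i\pi$. Off the middle segment, the integrand has modulus at most $e^{-\rho^2\sigma^2/4}$. At $w=w_s+i\theta$ it equals
\[
\exp\bigl(\varphi(s)-\Lambda''(w_s)\theta^2/2+O(\sigma^2|\theta|^3)\bigr).
\]
Therefore $|\sqrt{2\pi}\,\sigma A(s)e^{-\varphi(s)}-1|\le1/2$. On the disc of half the radius, Cauchy's estimate gives
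\[
(\log A)''(s)=-\frac1{\Lambda''(w_s)}+O(\sigma^{-4})=-\sigma^{-2}\bigl(1+O((1+|s|)\sigma^{-2})\bigr).
\]
The second difference at $0$ yields $\delta=\sigma^{-2}(1+O(\sigma^{-2}))$, and (i) follows.

(ii) If $m\ne0$ and $\delta_m(f)\le c/|m|$, then (i), centered at $m$, gives $\delta\le2\delta_m(f)$. So $\delta_m(f)\ge\min(\delta/2,c/|m|)$ on the support. For $k\ge2$ in the support, use $-\log f_k\ge\sum_{m=1}^{k-1}(k-m)\delta_m(f)$. Negative $k$ are treated in the same way.
\end{proof}

The next two lemmas measure the deviation of the array from a product. The bounds are proportional to the slack in one rhombus inequality. This matters because the slack can be arbitrarily close to zero, and the curve of a product array has singular points.

\begin{lemma}\label{lem:pair}
Let $f$ and $\tilde f$ be adjacent rows.
\begin{enumerate}
\item[(i)] If $f_0>0$ and $1/4\le f_1/f_0\le4$, then for all $k$
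\[
|f_k\tilde f_0-f_0\tilde f_k|\le C^{|k|}|f_1\tilde f_0-f_0\tilde f_1|,\qquad\tilde f_k\le4^{|k|+1}\max(\tilde f_0,\tilde f_1).
\]
\item[(ii)] If $\delta=\delta_0(f)$ is small, then $j(k)=\log\bigl(f_k\tilde f_0/(f_0\tilde f_k)\bigr)$ extends holomorphically to $|s|\le c/\delta$, and
\[
j(s)=j(1)\,s\,\EE,\qquad|j(1)|\le C\delta,\qquad\delta_0(\tilde f)=\delta\bigl(1+O(|j(1)|)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be one of the sequences in \eqref{eq:adjacent}.

(i) We have $g_0>0$. By \eqref{eq:ratios} and log-concavity, $g_k\le4^{|k|}g_0$, which gives the second bound. Put $s_k=g_{k-1}g_0-g_{-1}g_k$. Then
\[
f_kg_0-f_0g_k=\lambda_gs_k,\qquad f_kg_{-1}-f_0g_{k-1}=-\kappa_gs_k,
\]
so it suffices to show $|s_k|\le C^{|k|}s_1$ for $k\ne0$. With $\delta'=\delta_0(g)$ we have $s_1=g_0^2(1-e^{-\delta'})$, and both terms of $s_k$ are at most $4^{|k|+1}g_0^2$. This settles the case $|k|\delta'\ge c$. Otherwise Lemma~\ref{lem:row}(i) shows that the quotient of the two terms is $1+O(|k|\delta')$, and the bound follows again.

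(ii) By \eqref{eq:ratios} and Lemma~\ref{lem:row}(i), $\delta_0(g)\le\delta_0(f)+\delta_1(f)\le3\delta$. Hence $\log(g_{k-1}/g_k)$ extends to a holomorphic function $t(s)$ with $t'(s)=\delta_0(g)\EE$. So $\tilde f_k/f_k$ extends to
\[
\omega(s)=\sum_g\frac1{\kappa_g+\lambda_ge^{t(s)}}\qquad\text{or}\qquad\omega(s)=\sum_g\frac1{\lambda_g+\kappa_ge^{-t(s)}} .
\]
Each summand, and its derivative, equals its value at $0$ times a factor $\EE$. The derivatives at $0$ all have the same sign. Therefore $\omega'(s)/\omega(s)=\EE\,\omega'(0)/\omega(0)$, and $|\omega'(0)/\omega(0)|\le C\delta$. This gives the first two claims for $j=-\log(\omega/\omega(0))$. The third follows from $\delta_0(\tilde f)=\delta+j(1)+j(-1)$.
\end{proof}

Now let $a_{00}=1$, and put
\[
J_{kl}=\log\frac{a_{k0}a_{0l}}{a_{kl}},\qquad r=J_{11}.
\]

\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(i)] Let the curvature $\delta$ of row $0$ at the origin be small. Suppose that row $l$ is nonzero, and that $|l|\le c/\delta$ or $|J_{1l}|\le c$. Then $|J_{1l}|\le C|l|\delta$, and $k\mapsto J_{kl}$ extends to a holomorphic function $J_l(s)=J_{1l}\,s\,\EE$ on $|s|\le c/\delta$.
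\item[(ii)] If $\max a_{kl}\le2$ and $a_{10},a_{01}\ge1/2$, then $|a_{kl}-a_{k0}a_{0l}|\le C^{|k|+|l|}\,r$ for all $k,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:pair}(ii) to the successive rows from $0$ to $l$. By \eqref{eq:rhombus}, the numbers $j(1)$ have the same sign. Their partial sums are the $J_{1m}$. By induction, $|J_{1m}|\le C|m|\delta$, and row $m$ has curvature $\delta e^{O(|J_{1m}|)}\le2\delta$ at $k=0$. Take for $J_l$ the sum of the functions $j$.

(ii) Lemma~\ref{lem:pair}(i), applied to columns $0$ and $1$, gives
\begin{equation}\label{eq:col}
|a_{1m}-a_{10}a_{0m}|\le C^{|m|}r .
\end{equation}
Call $m$ good if $a_{0m}>0$ and $1/4\le a_{1m}/a_{0m}\le4$. The index $0$ is good. Suppose that all indices from $0$ to $l$ are good. For consecutive indices $m,m'$, Lemma~\ref{lem:pair}(i) gives
\[
\Bigl|\frac{a_{km}}{a_{0m}}-\frac{a_{km'}}{a_{0m'}}\Bigr|\le C^{|k|}\Bigl|\frac{a_{1m}}{a_{0m}}-\frac{a_{1m'}}{a_{0m'}}\Bigr| .
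\]
The quotients on the right are monotone in $m$. Summing and multiplying by $a_{0l}$ gives $|a_{kl}-a_{k0}a_{0l}|\le C^{|k|}|a_{1l}-a_{10}a_{0l}|$, and \eqref{eq:col} applies.

Otherwise, let $m$ be the first index on the way from $0$ to $l$ that is not good. Then the left side of \eqref{eq:col} is at least $\frac14\max(a_{0m},a_{1m})$. The preceding row is good, so Lemma~\ref{lem:pair}(i) gives $a_{k'm}\le C^{|k'|+|m|}r$ for all $k'$. Concavity along the segment from the origin to $(k,l)$ now gives
\[
a_{kl}\le2a_{kl}^{m/l}\le2\max_{|k'|\le|k|}a_{k'm}\le C^{|k|+|l|}r .
\]
The case $k=0$ bounds $a_{k0}a_{0l}$ as well.
\end{proof}

\subsection{Interpolation and Alternating Sums}

The following is a discrete form of Bernstein's classical argument for separately analytic functions.

\begin{lemma}\label{lem:bern}
Let $R_1,R_2$ be positive integers, and let $W(k,l)$ be defined for integers $|k|\le R_1$, $|l|\le R_2$. Suppose that each $W(\cdot,l)$ extends holomorphically to $|s|\le1000R_1$, and each $W(k,\cdot)$ to $|t|\le1000R_2$, with modulus at most $1$. Then $W$ is the restriction of a polynomial of modulus at most $C$ on $|s|\le3R_1$, $|t|\le3R_2$.
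\end{lemma}

\begin{proof}
For $1\le m\le2R$, let $\Pi_m$ be interpolation at $m+1$ integers of $[-R,R]$ with constant gap $\lfloor2R/m\rfloor\ge R/m$. Let $\Pi_0$ be evaluation at $0$, and let $\Pi_{-1}=0$. By Lagrange's formula, $\Pi_m$ has norm at most $(8m)^m/m!\le22^m$ from the maximum norm on the integers of $[-R,R]$ to that on $|s|\le3R$.

The operator $\Delta_m=\Pi_m-\Pi_{m-1}$ annihilates polynomials of degree less than $m$. Subtracting a Taylor polynomial in the variable with the larger index, we obtain on the bidisc
\[
|(\Delta_m\otimes\Delta_{m'})W|\le8\cdot22^{m+m'}\,1000^{-\max(m,m')}\le8\,(0.7)^{m+m'} .
\]
The sum over $0\le m\le2R_1$ and $0\le m'\le2R_2$ interpolates $W$.
\end{proof}

Alternating sums of real powers of binomial coefficients were evaluated by residues and saddle points by de Bruijn \cite{dB}. We need a uniform version of this method. Below, $\|\phi\|$ is the maximum of $|\phi|$ on $|u|\le2K$.

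\begin{lemma}\label{lem:saddle}
Fix an integer $A\ge10$ and a number $K\ge40A$, and let $T\to\infty$. Let $\psi$ and $\phi$, which may depend on $T$, be holomorphic on $|u|\le2K$. Suppose that uniformly
\[
\psi(u)=-bu^2/2+\alpha u+o(1),\qquad 1/2\le b\le1,\quad|\alpha|\le A .
\]
For $|m|\le A$, let $u_m=(\alpha+2\pi im)/b+o(1)$ be the critical point of $\psi_m(u)=\psi(u)+2\pi imu$, and let $G_m=\psi_m(u_m)=bu_m^2/2+o(1)$. Then
\[
\sum_{|k|\le KT}e^{T\psi(k/T)}\phi(k/T)=\sqrt{2\pi T/b}\sum_{|m|\le A}e^{TG_m}L_m+O\bigl(e^{-A^2T}\|\phi\|\bigr),
\]
where $L_m=\phi(u_m)+o(\|\phi\|)$. If $\psi$ and $\phi$ depend holomorphically on a parameter, and the hypothesis holds uniformly with $b$ independent of the parameter, then $G_m$ and $L_m$ are holomorphic in it and the estimates are uniform.
\end{lemma}

\begin{proof}
Let $K'=(\lfloor KT\rfloor+\frac12)/T$. The sum is the integral of $Te^{T\psi}\phi/(e^{2\pi iTu}-1)$ around the rectangle $|\Re u|\le K'$, $|\Im u|\le A$. Expand the denominator in a finite geometric series on the upper and lower halves. This gives
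\[
\sum_{|m|\le A}T\int_{-K'}^{K'}e^{T\psi_m}\phi\,du
\]
and a remainder whose integrand is $O(T\|\phi\|e^{T(\Re\psi-2\pi A|\Im u|)})$. On the horizontal sides $\Re\psi\le\frac52A^2+o(1)$. On the vertical sides $\Re\psi\le-K^2/4+AK+\frac32A^2+o(1)$. So the remainder is within the stated error.

Move the $m$-th integral to the horizontal line through $u_m$. On the two connecting segments, $\Re\psi_m\le-K^2/4+AK+o(1)$. On the new line, $\Re\psi_m(u_m+x)\le\Re G_m-x^2/5$, and $\Re G_m\le A^2+o(1)$. So only $|x|\le K/2$ matters, and we may take
\[
L_m=\sqrt{bT/2\pi}\int_{-K/2}^{K/2}e^{T(\psi_m(u_m+x)-G_m)}\phi(u_m+x)\,dx .
\]
Since $\psi_m(u_m+x)-G_m=-(b+o(1))x^2/2$, the claims follow.
\end{proof}

We shall also use that, if $\psi$ is replaced by $\psi-\lambda w$, then
\begin{equation}\label{eq:crit}
dG_m/d\lambda=-w(u_m).
\end{equation}

From now on we consider sequences of objects with $p\to\infty$. We pass to subsequences freely, and a star denotes a limit in $[0,\infty]$.

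\begin{lemma}\label{lem:limit}
Let $f$ run through PF sequences with $f_0=\max f_k=1$, and let $\chi(k)$ be $1$ or $(-1)^k$. Put $T=1/(p\,\delta_0(f))$. Put $N=T$ if $T^*=\infty$, and $N=1$ otherwise. Along a subsequence, there are numbers $Z>0$ and a complex measure $\nu$ such that
\[
Z^{-1}\sum_k\chi(k)f_k^{\,p}\phi(k/N)\to\nu(\phi)
\]
for each polynomial $\phi$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $T^*<\infty$, then $Z=1$ and $\nu$ has mass $\chi(k)\lim f_k^{\,p}$ at $k$. For $T^*>0$, this limit is $e^{-k^2/(2T^*)+\lambda k}$ with $\lambda$ real. For $T^*=0$, it is supported on one integer or two adjacent integers.
\item[(ii)] If $T^*=\infty$, then $f_k^{\,p}=e^{T\psi(k/T)}$ for $|k|\le cpT$, where $\psi$ is holomorphic, is real on $\RR$, and tends to $-u^2/2$ locally uniformly. Moreover $Z\ge e^{-5T}$, and
\[
\nu(\phi)=\phi(0)\quad\text{or}\quad\nu(\phi)=\zeta\phi(i\pi)+\bar\zeta\phi(-i\pi),\quad|\zeta|=1,
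\]
for the two choices of $\chi$. For fixed $K\ge400$ and holomorphic $\phi$, the normalized sum over $|k|\le KT$ is $\nu(\phi)+o(\|\phi\|)$.
\item[(iii)] All zeros of $\hat\nu(s)=\nu(e^{su})$ are simple. In particular, $\nu(1)$ and $\nu(u)$ are not both zero. The zeros are real if $T^*=\infty$, and have imaginary part in $\pi\ZZ$ otherwise. If $0<T^*<\infty$, distinct real zeros differ by at least $1/T^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:row}(ii) controls the tails. If $T^*=0$, it gives $f_k^{\,p}\to0$ for $|k|\ge2$, and $(f_{-1}f_1)^p=e^{-1/T}\to0$.

If $T^*>0$, Lemma~\ref{lem:row}(i) applies, and $h'(0)=O(\delta)$ because $h(\pm1)\le0$. This proves (i), and it gives $\psi(u)=ph(Tu)/T$ in (ii). Apply Lemma~\ref{lem:saddle} with $A=10$ to $\psi$ or to $\psi+i\pi u$. In the first case the critical point near $0$ dominates. In the second, the two conjugate critical points near $\pm i\pi$ dominate. Take $Z=\sqrt{2\pi T}\,|e^{TG_0}|$.

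Finally, $\hat\nu$ is a constant, a cosine, a sum of two consecutive powers of $e^s$, or a theta function. So (iii) follows from Jacobi's triple product
\begin{equation}\label{eq:jacobi}
\sum_{k\in\ZZ} Q^{k^2}z^k=\prod_{m\ge1}(1-Q^{2m})(1+Q^{2m-1}z)(1+Q^{2m-1}z^{-1}),
\end{equation}
taken with $Q=e^{-1/(2T^*)}$.
\end{proof}

\subsection{Absence of Singular Points}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Suppose that there are counterexamples with $p\to\infty$, of arbitrary degrees. A zero of the gradient is a zero of $F^{[p]}$, so at least two of its coordinates are nonzero. After scaling the variables of $F$, its nonzero coordinates are $\pm1$.

If one coordinate vanishes, the $p$-th Hadamard power of a boundary row has a multiple zero at $-1$. This gives $\nu(1)=\nu(u)=0$, contrary to Lemma~\ref{lem:limit}(iii). We may therefore assume, with $q_{kl}=a_{kl}^{\,p}$, that
\begin{equation}\label{eq:sing}
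\sum_{k,l}\chi_1(k)\chi_2(l)\,q_{kl}\,\phi(k,l)=0\qquad\text{for every affine function }\phi .
\end{equation}
Here each $\chi_j$ is trivial or alternating, and at least one is alternating. A condition of this form is preserved by translations and symmetries of the lattice.

Place the origin at a largest coefficient, with $a_{00}=1$. Arrange that row $0$ has the least curvature $\delta$ among the three rows through the origin. Lemma~\ref{lem:limit} attaches $T_1,N_1,Z_1,\nu_1,\psi_1$ to row $0$, and $T_2,N_2,Z_2,\nu_2,\psi_2$ to column $0$. Then $T_2\le T_1$. We write
\[
u=k/N_1,\qquad v=l/N_2,\qquad d=|k|+|l|,\qquad q^0_{kl}=q_{k0}q_{0l},
\]
and we use \eqref{eq:sing} with $\phi\in\{1,u,v\}$.

\medskip\noindent\emph{Step 1: tails.}
Every lattice point is $me+m'e'$, with $m,m'\ge0$ and unit vectors $e,e'$ at $60^\circ$. Multiplying the inequalities \eqref{eq:rhombus} over the parallelogram gives $a_{me+m'e'}\le a_{me}a_{m'e'}$. So Lemma~\ref{lem:row}(ii) shows that for every $B$ there is a $K$ such that, for large $p$,
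\begin{equation}\label{eq:tail}
q_{kl},\,q^0_{kl}\le e^{-Bd}\quad(d>KN_1),\qquad q_{0l}\le e^{-B|l|}\quad(|l|>KN_2).
\end{equation}

Suppose that $T_1^*=\infty$. For a large fixed $K_1$, the terms with $\max(|k|,|l|)>K_1T_1$ contribute $O(e^{-30T_1})$ to \eqref{eq:sing}. In the remaining nonzero rows, $q_{kl}=q^0_{kl}e^{-pJ_l(k)}$, and Lemma~\ref{lem:product}(i) gives
\begin{equation}\label{eq:rowbound}
|pJ_l(T_1u)|\le C_1pT_1|J_{1l}|\le C_1|l|\qquad(|u|\le2K_1).
\end{equation}
Here $C_1$ denotes constants depending on $K_1$. By Lemma~\ref{lem:limit}(ii), for $0<|l|\le K_1T_1$,
\begin{equation}\label{eq:rowsum}
\Bigl|\sum_{|k|\le K_1T_1}\chi_1(k)q_{kl}\phi\Bigr|\le Z_1C_1^{|l|}q_{0l}.
\end{equation}

In Steps 2--5 we assume $T_1^*>0$, so that $\delta\to0$.

\medskip\noindent\emph{Step 2: comparison with a product.}
Suppose first that $q_{01}$ and $q_{0,-1}$ both tend to $0$. By log-concavity, $q_{0l}\le\max(q_{01},q_{0,-1})^{|l|}$. Then the rows $l\ne0$ contribute $o(Z_1)$ to \eqref{eq:sing}. For $T_1^*=\infty$ this follows from \eqref{eq:rowsum}. For $T_1^*<\infty$ it follows from \eqref{eq:tail} and the boundedness of each $pJ_{kl}$. We obtain $\nu_1(1)=\nu_1(u)=0$, which is impossible.

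After a point reflection, we may thus assume that $q_{01}$ has a positive limit. Put $\beta=r/\delta>0$. By Lemmas~\ref{lem:row} and~\ref{lem:product}(i), the symmetry $(k,l)\mapsto(-k-l,l)$ changes $q_{01}$ by a factor $e^{O(1)}$ and replaces $r$ by
\[
\log(a_{-1,0}a_{-1,1}/a_{-2,1})=\delta-r+o(\delta).
\]
So we may also assume $\beta^*\le1/2$. All quantities now refer to these final coordinates. Define
\[
\varepsilon=p\,rN_1N_2=\beta N_1N_2/T_1>0 .
\]

Suppose that $T_2^*=\infty$, and fix any $K_1,K_2$. On the box $|k|\le K_1T_1$, $|l|\le K_2T_2$, Lemma~\ref{lem:product}(i) applies to every row. It also applies to every column, because $J_{k1}=O(|k|\delta)=o(1)$. So on each row and column of the box, $(J_{kl}/r-kl)/(T_1T_2)$ has an extension that is uniformly $o(1)$ on the disc required in Lemma~\ref{lem:bern}. That lemma gives polynomials $W$ such that
\begin{equation}\label{eq:joint}
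pJ_{kl}=\varepsilon W(u,v)\text{ on the box},\qquad W\to uv\text{ uniformly on }|u|\le2K_1,\ |v|\le2K_2 .
\end{equation}

We claim that, whenever $\varepsilon^*<\infty$,
\begin{equation}\label{eq:first}
\frac1{\varepsilon Z_1Z_2}\sum_{k,l}\chi_1\chi_2\,(q_{kl}-q^0_{kl})\,\phi\;\longrightarrow\;(\nu_1\otimes\nu_2)\Bigl(\phi\,\frac{e^{-\varepsilon^*uv}-1}{\varepsilon^*}\Bigr),
\end{equation}
where the fraction means $-uv$ if $\varepsilon^*=0$. Since $a_{10},a_{01}\to1$, Lemma~\ref{lem:product}(ii) and the mean value theorem give
\begin{equation}\label{eq:rel}
|q_{kl}-q^0_{kl}|\le\varepsilon\,C^d\max(q_{kl},q^0_{kl})^{1/2}.
\end{equation}
Note also that $J_{1l}=lr(1+o(1))$ for each fixed $l$ with $\lim q_{0l}>0$. Indeed, either $T_2^*=0$ and $l\in\{0,1\}$, or Lemma~\ref{lem:product}(i) applies to column $1$.

If $T_1^*<\infty$, then \eqref{eq:first} follows from Lemma~\ref{lem:product}(i), \eqref{eq:tail} and \eqref{eq:rel} by dominated convergence.

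Let $T_1^*=\infty$. By \eqref{eq:tail} and \eqref{eq:rel}, for large $K_1$ the terms with $\max(|k|,|l|)>K_1T_1$ contribute $O(\varepsilon e^{-30T_1})=o(\varepsilon Z_1Z_2)$. In the remaining rows $J_{1l}=o(1)$, so \eqref{eq:col} gives $a_{0l}|J_{1l}|\le C^{|l|}r$. Together with \eqref{eq:rowbound}, this yields
\[
q_{0l}\,\bigl|e^{-pJ_l(T_1u)}-1\bigr|\le\varepsilon\,C_1^{|l|}q_{0l}^{1/2}\qquad(|u|\le2K_1).
\]
Apply Lemma~\ref{lem:limit}(ii) to each row. If $T_2^*<\infty$, dominated convergence in $l$ gives \eqref{eq:first}. If $T_2^*=\infty$, then for large $K_2$ the rows with $|l|>K_2T_2$ contribute $O(\varepsilon Z_1e^{-20T_2})$. On the box, insert \eqref{eq:joint} and apply Lemma~\ref{lem:limit}(ii) in $u$ and then in $v$. This proves \eqref{eq:first}.

\medskip\noindent\emph{Step 3: the case $\varepsilon^*=0$.}
For $j=1,2$, let $x_j\to\nu_j(1)$ and $y_j\to\nu_j(u)$ be the corresponding normalized sums of Lemma~\ref{lem:limit}. By \eqref{eq:sing} and \eqref{eq:first},
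\[
x_1x_2=\varepsilon\bigl(\nu_1(u)\nu_2(u)+o(1)\bigr),\qquad y_1x_2=O(\varepsilon),\qquad x_1y_2=O(\varepsilon).
\]
Since $|x_j|+|y_j|$ is bounded below, both $x_1$ and $x_2$ are $O(\varepsilon)$. Hence $\nu_j(1)=0$, and so $\nu_j(u)\ne0$. The first relation then contradicts $x_1x_2=O(\varepsilon^2)$.

\medskip\noindent\emph{Step 4: the case $0<\varepsilon^*<\infty$.}
By \eqref{eq:sing} and \eqref{eq:first}, the function
\[
\Phi(s,t)=(\nu_1\otimes\nu_2)\bigl(e^{su+tv-\varepsilon^*uv}\bigr)
\]
vanishes at the origin together with its gradient. We use Lemma~\ref{lem:limit}(iii).

Let $T_1^*=\infty$. If $\chi_1$ is trivial, then $\Phi=\hat\nu_2(t)$, which has only simple zeros. Otherwise $\Phi(s,0)=2\Re(\zeta e^{i\pi s}\hat\nu_2(-i\pi\varepsilon^*))$ for real $s$, so $\hat\nu_2(-i\pi\varepsilon^*)=0$. This is impossible if $T_2^*=\infty$. It is also impossible if $T_2^*<\infty$, because then $\varepsilon^*=\beta^*\in(0,1/2]$.

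Let $T_1^*<\infty$, so that $\varepsilon^*\le1/(2T_1^*)$. If $T_2^*=0$, then $\Phi=\hat\nu_1(s)+\lambda e^t\hat\nu_1(s-\varepsilon^*)$ with $\lambda\ne0$. Both $0$ and $-\varepsilon^*$ would be zeros of $\hat\nu_1$, and they are too close.

There remains $0<T_2^*\le T_1^*<\infty$. Then
\[
\lim q_{kl}=\exp\bigl(-\tau_1k^2-\tau_2l^2-\tau_3(k+l)^2+\text{linear terms}\bigr),
\]
where $2\tau_3=\varepsilon^*>0$ and $2\tau_j=1/T_j^*-\varepsilon^*>0$ for $j=1,2$. The sign in \eqref{eq:sing} is $(-1)^m$, where $m$ is one of $k$, $l$, $k+l$. Collect the terms with equal $m$. For the corresponding $\tau=\tau_j$, the function
\[
U_\tau(w)=\sum_m(-1)^me^{-\tau m^2}c_me^{mw}
\]
has a zero of some order $M\ge2$ at $w=0$. Here $(c_m)$ is a convolution of two Gaussian sequences.

By \eqref{eq:jacobi}, Gaussian sequences are increasing limits of PF sequences. So the theorems of Mal\'o and Hurwitz show that, for every positive value of $\tau$, the zeros of $U_\tau$ in $|\Im w|<\pi$ are real. We finish with the heat-equation argument of \cite{CSV}. Since $\partial_\tau U=-\partial_w^2U$, the functions $\eta^{-M}U_{\tau-\eta^2}(\eta w)$ tend, as $\eta\to0$, to a nonzero multiple of $e^{\partial_w^2}w^M$. This is a Hermite polynomial in a multiple of $iw$, and it has nonreal zeros. This contradicts Hurwitz's theorem.

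\medskip\noindent\emph{Step 5: the case $\varepsilon^*=\infty$.}
Here $T_1^*=T_2^*=\infty$ and $\varepsilon=\beta T_2$. Put $\theta=T_2/T_1\le1$.

If $\theta^*=0$, take $A=10$, then $K_1$ large, then $K_2$ large. If $\theta^*>0$, take $K_2$ large, then an integer $A\ge2K_2+10$, then $K_1\ge40A$. By \eqref{eq:tail}, and by \eqref{eq:rowsum} in the first case, the terms outside the box of \eqref{eq:joint} contribute $O(Z_1e^{-20T_2})$.

Inside the box, sum over $k$ by Lemma~\ref{lem:saddle}, with $v$ as a parameter. The phases are $\psi_1(u)+i\xi u-\beta\theta W(u,v)$, where $e^{i\xi}=\chi_1(1)$. Let $G_\xi$ be the critical value of $\psi_1(u)+i\xi u$. Integrating \eqref{eq:crit}, we find that the frequency $\xi$ contributes
\[
\sqrt{2\pi T_1}\,e^{T_1G_\xi}\sum_{|l|\le K_2T_2}\chi_2(l)\,e^{T_2(\psi_2(v)-\beta w_\xi(v))}\phi_\xi(v),
\]
with holomorphic functions
\[
w_\xi(v)=i\xi v-\beta\theta v^2/2+o(1),\qquad\phi_\xi(v)=\phi(i\xi-\beta\theta v,v)+o(1).
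\]
The error term and the frequencies $|\xi|\ge2\pi$ contribute $O(Z_1e^{-19T_1})$, by taking absolute values.

For $|\xi|\le\pi$ the prefactor has modulus $Z_1$. Apply Lemma~\ref{lem:saddle} again, now with $A=10$ and $b=1-\beta^2\theta\ge3/4-o(1)$. Up to an error $O(Z_1e^{-19T_2})$, the left side of \eqref{eq:sing} becomes a finite sum
\[
\sum_{\xi,\eta}I_{\xi,\eta}\bigl(\phi(P_{\xi,\eta})+o(1)\bigr),\qquad|I_{\xi,\eta}|=Z_1\exp\Bigl(-T_2\,\frac{(\eta-\beta\xi)^2+o(1)}{2b}\Bigr).
\]
Here $e^{i\eta}=\chi_2(1)$, and $P_{\xi,\eta}$ is the limit of the point $(u,v)$ given by $v=i(\eta-\beta\xi)/b$ and $u=i\xi-\beta\theta v$. It depends linearly and injectively on $(\xi,\eta)$.

One pair of opposite frequencies dominates. It is $\pm(0,\pi)$ if $\chi_1$ is trivial, $\pm(\pi,0)$ if $\chi_2$ is trivial, and $\pm(\pi,\pi)$ otherwise. Since $\beta^*\le1/2$, this follows from the displayed formula, except in the last case when $\beta^*=0$. There, the critical values of $\psi_2(v)\pm i\pi v$ are conjugate, so \eqref{eq:crit} gives
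\[
|I_{\pm\pi,\mp\pi}/I_{\pm\pi,\pm\pi}|=e^{-(2\pi^2+o(1))\varepsilon}\to0 .
\]

The two dominant coefficients $I_+$ and $I_-$ have modulus at least $Z_1e^{-7T_2}$. Thus, for some point $P\ne0$ and every affine $\phi$,
\[
I_+\phi(P)+I_-\phi(-P)=o(|I_+|+|I_-|).
\]
Choosing complex affine functions that vanish at just one of $\pm P$ gives a contradiction.

\medskip\noindent\emph{Step 6: the case $T_1^*=0$.}
Say that a lattice point survives if $q$ has a positive limit there. By Lemma~\ref{lem:limit}(i) and the first inequality of Step 1, a surviving point other than the origin is a unit vector or the sum of two surviving unit vectors at $60^\circ$. Opposite unit vectors do not both survive. By \eqref{eq:rhombus}, if two unit vectors at $120^\circ$ survive, so does the one between them. So the surviving unit vectors are consecutive, and there are at most three.

Suppose that there are three, $e,e',e''$ in this order. If $e+e'$ survived, the row through $e''$, $e'$, $e+e'$ would have curvature $O(1/p)$ at $e'$. By Lemma~\ref{lem:pair}(ii), so would the adjacent row at the origin, contrary to $T_1^*=0$. The same applies to $e'+e''$. Hence in all cases the surviving points lie in one unit rhombus.

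Any three vertices of a rhombus are affinely independent. So \eqref{eq:sing} and \eqref{eq:tail} force all four vertices to survive, with equal limits and with signs alternating around the rhombus. Choose coordinates in which the rhombus is $\{0,1\}^2$, and renormalize so that $a_{00}=1$. Then $\varepsilon=pr$ is positive and tends to $0$. Lemma~\ref{lem:product}(ii) applies and gives \eqref{eq:rel}. By dominated convergence, \eqref{eq:first} holds with $\varepsilon^*=0$, $N_j=Z_j=1$ and $\nu_j(\phi)=\phi(0)-\phi(1)$. Step 3 now gives the final contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

Among real stable polynomials with nonnegative coefficients, closure under Hadamard products holds exactly up to two variables. The same is true of closure under all sufficiently large real Hadamard powers, with a threshold independent of the degree. For Hurwitz-stable polynomials, the exact threshold found in degree five in \cite{AAG} therefore persists in every degree up to an absolute factor.

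The optimal constant in Theorem~\ref{thm:power} is not determined here. The proof of Proposition~\ref{prop:smooth} uses compactness and gives no numerical bound. The binomial case \cite{KM} shows that the constant cannot be less than $2$. Whether every real $p\ge2$ preserves $S_2$ remains open.

\end{document}
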